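# Sharp Bounds on Marginal Treatment Effects When the Instrument Also Affects Sample Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartalotti, Kédagni and Possebom (2023) bound the marginal treatment effect of always-observed individuals when the instrument is excluded from the sample selection equation. This paper removes that exclusion restriction. The instrument may move treated and untreated individuals into and out of the sample, at four rates that may each be zero, bounded or unrestricted. I characterize exactly which outcome distributions at the margin agree with the data, and derive bounds under three nested sets of assumptions. The bounds are uniformly sharp whenever the direct effect has a known sign in each treatment arm, whatever its size. They reduce to the earlier bounds when the direct effect is zero. The earlier bounds under monotone selection survive unlimited entry among the treated, but in general they survive none of the other three direct effects. I also obtain explicit sharp bounds on the average effect for compliers who are observed at every value of the instrument.

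## 1 Introduction

An instrument that moves people into treatment often changes whether their outcomes are recorded. A stipend that encourages job training can finance job search, and wages are recorded only for those who find work. Living near a clinic raises the take-up of a therapy and makes the follow-up examination easier to attend. Reminders in an encouragement experiment raise both participation and survey response. In such cases the instrument may be excluded from the outcome equation and still belong in the sample selection equation.

Bartalotti, Kédagni and Possebom (2023), henceforth BKP, study the marginal treatment effect for individuals who would be observed under either treatment, $MTE^{OO}$. Their main result, Proposition 2, gives uniformly sharp trimming bounds when selection is monotone in treatment. It requires that the instrument have no direct effect on selection. Without that requirement the first step of their argument fails, because a derivative in the propensity score mixes people who change treatment with people who only enter or leave the sample.

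This paper solves the identification problem with such direct effects. They are described by upper bounds on four rates: entry and exit, among the treated and among the untreated. BKP's model has all four equal to zero. A sign restriction in each arm makes two of them zero and the other two infinite.

The first result is an exact characterization, for every choice of rates, of the outcome distributions of individuals at the margin of treatment. It consists of restrictions at each propensity score and of one family of inequalities per arm that links different scores. These inequalities say that the people who have left the sample must fit within the observed share of nonrespondents.

The second set of results extends BKP's Propositions 1–3, and so covers unrestricted selection, monotone selection, and monotone selection with stochastic dominance. It shows which of their conclusions depend on exclusion. Their main bounds remain valid and sharp under unlimited entry among the treated, whereas their gain from stochastic dominance can disappear. With a binary outcome, any sign identified by their main bounds survives unlimited entry in both arms.

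The last result concerns compliers who are observed under both treatments at every instrument value. When the instrument encourages selection, their average effect has explicit sharp bounds, which are finite even for unbounded outcomes.

The trimming argument is due to Horowitz and Manski (1995), Zhang and Rubin (2003), Imai (2008) and Lee (2009). Chen and Flores (2015) apply it under noncompliance. Okamoto (2024) weakens monotonicity in BKP's model but keeps their exclusion restriction. Semenova, Khandamiryan and Korobka (2026) optimize a trimmed ratio over an unidentified always-observed share, as I do, for a randomized treatment. Mealli et al. (2004) consider direct effects of a binary assignment on response, under latent ignorability. Direct effects on the outcome are studied by Conley, Hansen and Rossi (2012), Flores and Flores-Lagunes (2013), and Diegert, Masten and Poirier (2026). The idea of bounding a violation of exclusion comes from that literature.

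The closest recent work is Acerenza et al. (2026). In a model without sample selection, they let mean potential outcomes vary with the propensity score and split the local instrumental variable derivative into a marginal and an inframarginal term. My target parameter and identity (3.2) are analogous to theirs. They obtain outer bounds, and note that sharpness would require constructing a full latent distribution. A construction of that kind, for the selection problem, is the main technical step here.

Section 2 sets out the model, Section 3 derives the bounds, and Section 4 gives an example. Section 5 treats average effects and Section 6 concludes. Validity is shown in the text and sharpness in the appendix.

## 2 Analytical Framework

Let $Z$ be the instrument and $P=P(Z)$ the propensity score. The researcher observes $(Y,S,D,Z)$, where

$$D=\mathbf 1\{V\le P\},\qquad S=S_D(P),\qquad Y=S\,Y_D^*. \tag{2.1}$$

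The potential outcomes $Y_0^*,Y_1^*$ lie in a known closed set $\mathcal Y\subseteq\mathbb R$ and may have atoms. The indicator $S_d(p)$ says whether an individual would be observed with treatment $d$ and propensity score $p$. It is jointly measurable in $p$ and the latent variables. BKP take it to be constant in $p$. Letting $Z$ enter selection through $P$ is no restriction when $P(\cdot)$ is one-to-one.

For a finite nonnegative measure $\nu$ on $\mathcal Y$, write $|\nu|=\nu(\mathcal Y)$. Measures are ordered setwise. The symbols $\nu^+,\nu^-$ denote the Jordan decomposition, and $\wedge,\bigvee$ denote the greatest lower and least upper bounds in this order. A kernel is a measurable family of finite measures indexed by $p$. Pointwise statements about kernels and marginal effects hold for almost every $p$, and I often omit the argument $p$.

**Assumption 1 (Random Assignment).** $Z$ is independent of all latent variables, and $V$ is uniform on $[0,1]$.

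**Assumption 2 (Continuous Variation).** $P$ is absolutely continuous with support $[a,b]\subseteq[0,1]$. The measures
$$G_1(p,A)=\mathbb P[Y_1^*\in A,S_1(p)=1,V\le p],\qquad G_0(p,A)=\mathbb P[Y_0^*\in A,S_0(p)=1,V>p]$$
satisfy
$$G_1(p)=G_1(a)+\int_a^pg_1(v)\,dv,\qquad G_0(p)=G_0(b)+\int_p^bg_0(v)\,dv$$
for signed kernels $g_0,g_1$ with integrable total variation.

By Assumption 1, $G_d(p,A)$ is the continuous version of $\mathbb P[Y\in A,S=1,D=d\mid P=p]$. Hence $G_d$ and $g_d$ are identified, as are the shares of treated and untreated nonrespondents,
$$n_1(p)=p-|G_1(p)|,\qquad n_0(p)=1-p-|G_0(p)|.$$
In BKP's model the kernels always exist, with $g_d(p,A)=\mathbb P[Y_d^*\in A,S_d=1\mid V=p]$.

**Assumption 3 (Positive Mass).** $w(p):=\mathbb P[S_0(V)=S_1(V)=1\mid V=p]>0$ on $[a,b]$.

The target parameter is
$$MTE^{OO}(p)=\mathbb E[Y_1^*-Y_0^*\mid V=p,\ S_0(V)=S_1(V)=1]. \tag{2.2}$$
It is the effect on people who are indifferent to treatment at score $p$ and who, at that score, would be observed whichever treatment they took. Under exclusion it is BKP's parameter.

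To measure direct effects, extend $S_d(\cdot)$ beyond $[a,b]$ by its endpoint values, and put
$$\bar S_1(p)=S_1(\max\{p,V\}),\qquad \bar S_0(p)=S_0(\min\{p,V\}).$$
The path $\bar S_d$ records only the changes that occur while an individual holds treatment $d$.

**Assumption 4 (Direct Effects).** For $d\in\{0,1\}$ and $a\le s<t\le b$,
$$\mathbb P[\bar S_d(s)<\bar S_d(t)]\le\int_s^t\kappa_d^{\rm in},\qquad \mathbb P[\bar S_d(s)>\bar S_d(t)]\le\int_s^t\kappa_d^{\rm out}.$$
Each rate is either a known bounded nonnegative measurable function or identically $+\infty$.

For example, $\kappa_0^{\rm in}=0.1$ says that the instrument brings at most one untreated person into the sample for every ten people it brings into treatment. Setting the exit rates to zero and the entry rates to infinity says only that the instrument encourages selection.

**Assumption 5 (Outcomes).** Either $\mathcal Y$ is compact, with minimum $\underline y$ and maximum $\bar y$, or $\kappa_1^{\rm out}=\kappa_0^{\rm in}=0$ and $g_0(p),g_1(p)$ have finite first moments.

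In the second case, every term below that involves $\underline y$ or $\bar y$ has coefficient zero and is dropped. Assumptions 1–5 are the first set of assumptions. The second and third sets add the following conditions in turn.

**Assumption 6 (Monotone Sample Selection).** $S_1(p)\ge S_0(p)$ for all $p$.

**Assumption 7 (Stochastic Dominance).** Conditional on $V=p$, the law of $Y_1^*$ given $S_0(V)=S_1(V)=1$ first-order dominates its law given $S_1(V)=1$.

A specification of the latent variables is an *admissible structure* if it satisfies the assumptions in force and reproduces the observed distribution. By (2.1) and Assumption 1, reproducing that distribution amounts to reproducing $G_0$ and $G_1$.

As in BKP, a family of sets $I(p)$ is *uniformly sharp* if every measurable function $\psi$ with $\psi(p)\in I(p)$ is the $MTE^{OO}$ of an admissible structure. I call the family *locally sharp* if every point of $(a,b)$ has a neighborhood on which every such $\psi$ agrees with the $MTE^{OO}$ of an admissible structure.

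## 3 Identification Results

Subsection 3.1 characterizes the distributions at the margin, and Subsection 3.2 reduces the pointwise problem to three mixture weights. Subsections 3.3–3.5 give the bounds under the three sets of assumptions.

### 3.1 The Joint Distribution of Outcome and Selection at the Margin

Define the kernels
$$m_d(p,A)=\mathbb P[Y_d^*\in A,\ S_d(V)=1\mid V=p],$$
$$\mu_d(p,A)=\mathbb P[Y_d^*\in A,\ S_0(V)=S_1(V)=1\mid V=p].$$
Then $MTE^{OO}=w^{-1}\int y\,d(\mu_1-\mu_0)$. Under exclusion, $m_d=g_d$. In general the kernels obey three restrictions.

First, the four values of $(S_0(V),S_1(V))$ have nonnegative probabilities, so
$$0\le\mu_d\le m_d,\qquad |\mu_0|=|\mu_1|=w>0,\qquad |m_0|+|m_1|-w\le1. \tag{3.1}$$

Second, separating the events $V\le s$, $s<V\le t$ and $V>t$ gives
$$\int_s^t(g_d-m_d)(p,A)\,dp=(2d-1)\,\mathbb E\big[\mathbf 1\{Y_d^*\in A\}\,(\bar S_d(t)-\bar S_d(s))\big]. \tag{3.2}$$
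Put $(r_1,e_1)=(\kappa_1^{\rm in},\kappa_1^{\rm out})$ and $(r_0,e_0)=(\kappa_0^{\rm out},\kappa_0^{\rm in})$. By Assumption 4, the right side of (3.2) lies between $-\int_s^te_d$ and $\int_s^tr_d$. Differentiate for each $A$ in a countable algebra generating the Borel sets, and take suprema over $A$. This yields
$$|(g_d-m_d)^+|\le r_d,\qquad |(m_d-g_d)^+|\le e_d. \tag{3.3}$$
Thus $m_d$ is obtained from $g_d$ by removing mass at most $r_d$ and adding mass at most $e_d$.

Third, let $K(p,A)=\mathbb P[Y_1^*\in A,S_1(p)=0,V\le p]$, which has mass $n_1(p)$. The measure $G_1+K$ grows by at least $\int_s^pm_1$ between $s$ and $p$. Hence $K(p)\ge\int_s^p(m_1-g_1)$ for every $s\le p$. The same argument applies to the untreated arm with the direction of $p$ reversed. Therefore, for every $p\in[a,b]$,
$$\Big|\bigvee_{a\le s\le p}\int_s^p(m_1-g_1)\Big|\le n_1(p),\qquad \Big|\bigvee_{p\le s\le b}\int_p^s(m_0-g_0)\Big|\le n_0(p). \tag{3.4}$$
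These expressions have the form of Skorokhod's reflection formula, applied to each outcome value separately. They arise because a person keeps her potential outcome when she leaves the sample.

There are no further restrictions.

**Proposition 1.** *Under Assumptions 1–4, kernels $(m_0,m_1,\mu_0,\mu_1)$ are generated by an admissible structure if and only if they satisfy (3.1), (3.3) and (3.4). Adding Assumption 6 adds exactly the restriction $\mu_0=m_0$.*

**Remark 1.** The construction need not use people whose selection status jumps exactly at $p=V$. Suppose $m_d(p)\ll G_d(p)$ and (3.4) is strict on $(a,b)$. Then, for almost everyone with $a<V<b$, both constructed selection paths are constant near $V$. See Appendix A.1.

Only (3.4) links different values of $p$. Two conditions limit its role.

- **(C1)** In the treated arm, either $r_1\equiv0$ or $\int_a^pe_1\le n_1(p)$ for all $p$. In the untreated arm, either $r_0\equiv0$ or $\int_p^be_0\le n_0(p)$ for all $p$.
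- **(C2)** Some admissible structure satisfies the first inequality of (3.4) strictly on $(a,b]$ and the second strictly on $[a,b)$.

Condition (C1) holds whenever one of the two rates in each arm is identically zero. Condition (C2) holds for all rates if some admissible structure satisfies exclusion and $n_1,n_0$ are positive on the stated intervals, because then $m_d=g_d$ is admissible.

**Lemma 1.** *Consider kernels that satisfy (3.1) and (3.3). Under (C1) they also satisfy (3.4). Under (C2), each $p_0\in(a,b)$ has a neighborhood, not depending on the kernels, with the following property: using these kernels inside it, and those of the structure in (C2) outside it, preserves (3.4).*

### 3.2 Always-Observed Outcomes as Mixtures

Define the identified quantities
$$h_d=g_d^+,\qquad \rho_d=(|h_d|-r_d)^+,\qquad \xi_d=\min\{e_d-|g_d^-|,\ 1-\rho_d\}.$$
For $m_d\ge0$ we have $(g_d-m_d)^+=(h_d-m_d)^+$ and $(m_d-g_d)^+=(m_d-h_d)^++g_d^-$. Given $|m_d|\le1$, restriction (3.3) is therefore equivalent to
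$$|m_d\wedge h_d|\ge\rho_d,\qquad |(m_d-h_d)^+|\le\xi_d. \tag{3.5}$$

Write $\mu_d=\mu_d\wedge h_d+(\mu_d-h_d)^+$ and let $x_d=|(\mu_d-h_d)^+|$. The always-observed are a mixture of mass $w-x_d$ taken from $h_d$ and mass $x_d$ that the direct effect hides from the derivative. By (3.5), $x_d\le\xi_d$ and $|m_d|\ge\rho_d+x_d$. So $(w,x_0,x_1)$ belongs to the set $\Upsilon_1(p)$ defined by
$$0<w\le1,\qquad 0\le x_d\le\xi_d,\qquad 0\le w-x_d\le|h_d|,\qquad w\ge\rho_0+\rho_1+x_0+x_1-1.$$
Under Assumption 6, $w=|m_0|$, and the triple belongs to
$$\Upsilon_2(p)=\{(w,x_0,x_1)\in\Upsilon_1(p):\ w\ge\rho_0+x_0\}.$$
The converse also holds.

**Lemma 2.** *Let $(w,x_0,x_1)\in\Upsilon_1(p)$. Let $\mu_d=\eta_d+x_d\zeta_d$, where $0\le\eta_d\le h_d$, $|\eta_d|=w-x_d$, and $\zeta_d$ is any probability measure on $\mathcal Y$. Then there are $m_0,m_1$ for which (3.1) and (3.3) hold. If the triple lies in $\Upsilon_2(p)$, one can take $m_0=\mu_0$.*

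For a finite measure $\nu$, let $q_\nu(u)=\inf\{c:\nu((-\infty,c])\ge u\}$. For $0\le x\le|\nu|$, put
$$L(\nu,x)=\int_0^xq_\nu(u)\,du,\qquad U(\nu,x)=\int_{|\nu|-x}^{|\nu|}q_\nu(u)\,du.$$
These are the smallest and largest values of $\int y\,d\eta$ over $0\le\eta\le\nu$ with $|\eta|=x$. They are attained by the lowest and highest $x$ units of mass of $\nu$, splitting an atom if necessary.

### 3.3 Bounds without Monotone Sample Selection

Given the triple $(w,x_0,x_1)$, the mixture representation places $MTE^{OO}(p)$ between
$$\underline\theta=\frac{L(h_1,w-x_1)+x_1\underline y-U(h_0,w-x_0)-x_0\bar y}{w}$$
and
$$\bar\theta=\frac{U(h_1,w-x_1)+x_1\bar y-L(h_0,w-x_0)-x_0\underline y}{w}.$$
Let $I_j(p)$ be the union of the intervals $[\underline\theta,\bar\theta]$ over $\Upsilon_j(p)$. It is an interval, since $\Upsilon_j(p)$ is convex and both endpoints are continuous on it.

**Proposition 2.** *Under Assumptions 1–5, $MTE^{OO}(p)\in I_1(p)$. This interval has endpoints $\inf_{\Upsilon_1}\underline\theta$ and $\sup_{\Upsilon_1}\bar\theta$, and it contains them if $\rho_0+\rho_1>1$. It is uniformly sharp under (C1) and locally sharp under (C2).*

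**Remark 2.** With all rates zero, $x_0=x_1=0$ and $w$ ranges over its Fréchet bounds. This gives BKP's Proposition 1.

### 3.4 Bounds under Monotone Sample Selection

Under Assumption 6 the optimization has one dimension. Suppose $\rho_0>0$, and put
$$\underline h=h_1+\xi_1\delta_{\underline y},\qquad \bar h=h_1+\xi_1\delta_{\bar y},\qquad \bar w=\min\{\rho_0+\xi_0,\ |h_1|+\xi_1\},$$
where $\delta_y$ is the unit mass at $y$.

For fixed $w$, raising $x_0$ or $x_1$ widens $[\underline\theta,\bar\theta]$. We may thus take $x_1=\min\{\xi_1,w\}$ and $x_0=\min\{\xi_0,w-\rho_0\}$. For $w\ge\rho_0+\xi_0$ this gives
$$\underline\theta=\frac{L(\underline h,w)}{w}-\frac{U(h_0+\xi_0\delta_{\bar y},w)}{w},$$
which is nondecreasing in $w$. Likewise $\bar\theta$ is nonincreasing there. Only $w\in[\rho_0,\bar w]$ matters, and each such $w$ is feasible. This proves the validity of the bounds in the main result.

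**Proposition 3.** *Under Assumptions 1–6, $MTE^{OO}(p)\in I_2(p)$. Wherever $\rho_0>0$, we have $I_2=[\underline\Delta_2,\overline\Delta_2]$, with*
$$\underline\Delta_2=\min_{\rho_0\le w\le\bar w}\frac{L(\underline h,w)-U(h_0,\rho_0)-(w-\rho_0)\bar y}{w},$$
$$\overline\Delta_2=\max_{\rho_0\le w\le\bar w}\frac{U(\bar h,w)-L(h_0,\rho_0)-(w-\rho_0)\underline y}{w}.$$
*The intervals $I_2(p)$ are uniformly sharp under (C1) and locally sharp under (C2).*

**Remark 3.** The minimizer is explicit. Let $C=\rho_0\bar y-U(h_0,\rho_0)$. For almost every $w$, the derivative of the first objective has the sign of $\int(q_{\underline h}(w)-y)^+\,d\underline h(y)-C$. Let $c$ be the largest solution of $\int(c-y)^+d\underline h(y)=C$. The minimum is attained at the point of $[\rho_0,\bar w]$ closest to $\underline h((-\infty,c])$.

To compare with BKP, suppose that $g_0,g_1\ge0$ and that $\pi_d=|g_d|$ satisfy $0<\pi_0\le\pi_1$. With atoms split, their main bounds are
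$$\underline\Delta^{\rm BKP}=\frac{L(g_1,\pi_0)-\int y\,dg_0}{\pi_0},\qquad \overline\Delta^{\rm BKP}=\frac{U(g_1,\pi_0)-\int y\,dg_0}{\pi_0}.$$

**Corollary 1.** *In this setting, under Assumptions 1–6:*

1. *If $\kappa_0^{\rm in}=\kappa_0^{\rm out}=\kappa_1^{\rm out}=0$, BKP's bounds are valid and uniformly sharp for every $\kappa_1^{\rm in}$, including $+\infty$.*
2. *If both exit rates are zero, then $\bar w=\min\{1,\pi_1,\pi_0+\kappa_0^{\rm in}\}$. When $\bar w>\pi_0$, we have $\underline\Delta_2=\underline\Delta^{\rm BKP}$ if and only if $\underline\Delta^{\rm BKP}\le q_{g_1}(\pi_0+)-\bar y$.*
3. *If both exit rates are zero, $\mathcal Y=\{0,1\}$ and $\underline\Delta^{\rm BKP}>0$, then $\underline\Delta_2=(\pi_0/\bar w)\,\underline\Delta^{\rm BKP}>0$. The same rescaling applies to a negative upper bound.*
4. *If either exit rate is positive at $p$, $g_1(p)$ has no atoms and $\pi_1(p)<1$, then $I_2(p)$ extends strictly beyond both of BKP's bounds.*

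**Remark 4.** Uniform sharpness can fail without (C1). Let $[a,b]=[0,1]$, $\mathcal Y=\{0,1\}$ and $g_0=g_1=0.4(\delta_0+\delta_1)$. Let both untreated rates be zero and both treated rates infinite. Then (C2) holds and $\underline\Delta_2\equiv-1/2$. Attaining this value everywhere requires $m_1(p,\{0\})\ge0.8$. The first left side in (3.4) is then at least $0.4$ at $p=1$, while $n_1(1)=0.2$. In such cases Proposition 1 still gives the exact identified set of functions.

### 3.5 Bounds under Monotone Sample Selection and Dominance

Assumption 7 bounds the treated mean of the always-observed below by the mean of $m_1/|m_1|$. Put $k=|m_1\wedge h_1|\ge\rho_1$ and $x=|(m_1-h_1)^+|\le\xi_1$. Since $k+x\ge w$, we have $k+\xi_1\ge\hat w:=\max\{w,\rho_1+\xi_1\}$. Hence
$$\frac{\int y\,dm_1}{|m_1|}\ \ge\ \frac{L(h_1,k)+x\underline y}{k+x}\ \ge\ \frac{L(\underline h,k+\xi_1)}{k+\xi_1}\ \ge\ \frac{L(\underline h,\hat w)}{\hat w}.$$
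The last term is nondecreasing in $w$. The untreated mean is bounded as in Subsection 3.4, so again only $w\le\bar w$ matters.

**Proposition 4.** *Suppose Assumptions 1–7 hold and $\rho_0>0$. Then $\underline\Delta_3\le MTE^{OO}\le\overline\Delta_2$, where*
$$\underline\Delta_3=\min_{\rho_0\le w\le\bar w}\left\{\frac{L(\underline h,\hat w)}{\hat w}-\frac{U(h_0,\rho_0)+(w-\rho_0)\bar y}{w}\right\}.$$
*These bounds are uniformly sharp under (C1) and locally sharp under (C2).*

**Remark 5.** With all rates zero, $\hat w=\pi_1$ and this is BKP's Proposition 3. If $\kappa_1^{\rm in}\ge\pi_1-\pi_0$ and the other rates are zero, then $\hat w=\pi_0$. Dominance then adds nothing to monotonicity.

## 4 Numerical Illustration

Let $[a,b]=\mathcal Y=[0,1]$. For every $p$, let $g_1(p)$ be the uniform distribution, and let $g_0(p)$ be $0.6$ times the Beta$(1,3)$ distribution, whose mean is $1/4$. These data are compatible with BKP's model. Their bounds are $[0.05,0.45]$ under monotonicity and $[0.25,0.45]$ with dominance.

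Set the exit rates to zero. Entry among the treated leaves the first interval unchanged, and it widens the second to $[0.05,0.45]$ once $\kappa_1^{\rm in}\ge0.4$. With entry among the untreated, Proposition 3 gives $\overline\Delta_2=0.45$ and
$$\underline\Delta_2=\min\Big\{\frac w2+\frac{0.45}{w}-1:\ 0.6\le w\le\min\{1,\ 0.6+\kappa_0^{\rm in}\}\Big\}.$$
The effect is identified as positive exactly when $\kappa_0^{\rm in}<0.4-\sqrt{0.1}\approx0.084$. With unlimited entry in both arms, the uniformly sharp interval is $[\sqrt{0.9}-1,\ 0.45]\approx[-0.051,\ 0.45]$. An undetectable direct effect can therefore reverse the sign, although the interval is only about a quarter wider.

## 5 Extension: Average Effects for Compliers Observed at Every Instrument Value

The population in (2.2) is defined by selection at the point of indifference. This section considers people who are observed at all instrument values.

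**Assumption 8 (Monotone Direct Effect).** $S_0(p)$ and $S_1(p)$ are nondecreasing in $p$.

We may then set both exit rates to zero. Under Assumptions 6 and 8, the compliers who are observed for every $(d,p)$ form the event $\mathcal O=\{a<V\le b,\ S_0(a)=1\}$. Let
$$LATE^{OO}=\mathbb E[Y_1^*-Y_0^*\mid\mathcal O].$$
When $[a,b]=[0,1]$, this is the average effect $ATE^{OO}$. Integrating the bounds of Section 3 does not bound it, because the population differs and its distribution over $V$ is not identified.

Suppose $g_0\ge0$ and $\pi_0>0$, as is true of all data compatible with BKP's model. By (3.3), $m_1\le g_1$ and $\pi_0\le w\le\bar w=\min\{1,\pi_1,\pi_0+\kappa_0^{\rm in}\}$. Define
$$\Pi(p)=\int_a^p\pi_0,\qquad \Phi(p,c)=\int_a^p\min\{\bar w(v),\ g_1(v,(-\infty,c])\}\,dv.$$

Let $\omega=\mathbb P[\mathcal O]$. Assumption 8 gives $\mathbb P[Y_0^*\in\cdot\,,S_0(a)=1,V>p]\le G_0(p)$, with equality at $p=a$. It follows that $\mathbb P[\mathcal O,V\le p]\ge\Pi(p)$, and that
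$$\mathbb P[Y_0^*\in\cdot\,,\mathcal O]=G_0(a)-G_0(b)+B,\qquad 0\le B\le G_0(b),\quad |B|=\omega-\Pi(b). \tag{5.1}$$

Members of $\mathcal O$ have $S_0(V)=S_1(V)=1$, so $\mathbb P[Y_1^*\le c,\mathcal O,V\le p]\le\Phi(p,c)$. In particular,
$$\Pi(b)\le\omega\le\bar\omega:=\min\Big\{|G_0(a)|,\ \int_a^b\bar w\Big\}.$$
Splitting $\mathcal O$ at any value $p$ of $V$ now gives
$$\mathbb P[Y_1^*\le c,\mathcal O]\le H_\omega(c):=\min\Big\{\Phi(b,c),\ \omega+\min_{a\le p\le b}[\Phi(p,c)-\Pi(p)]\Big\}. \tag{5.2}$$
The function $H_\omega$ is nondecreasing and right-continuous, with limits $0$ and $\omega$. Together, (5.1) and (5.2) give the bound below. Its sharpness rests on the fact that a single structure attains (5.2) for all $c$ at once.

**Proposition 5.** *Suppose Assumptions 1–4, 6 and 8 hold, $g_0\ge0$, $\pi_0>0$, and $G_0(a)$ and $G_1(b)$ have finite first moments. The identified set for $LATE^{OO}$ is $[\underline\Lambda,\overline\Lambda]$, where*
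$$\underline\Lambda=\min_{\Pi(b)\le\omega\le\bar\omega}\frac1\omega\left\{\int c\,dH_\omega(c)-\int y\,d\big(G_0(a)-G_0(b)\big)-U\big(G_0(b),\,\omega-\Pi(b)\big)\right\},$$
*and $-\overline\Lambda$ is the same expression computed for the outcome $-Y$.*

**Remark 6.** If $\kappa_0^{\rm in}=0$, then $\omega=\Pi(b)$ and $H_\omega=\Phi(b,\cdot)$. These are the $LATE^{OO}$ bounds of BKP's Proposition 4.

**Remark 7.** Suppose $[a,b]=[0,1]$, $\kappa_0^{\rm in}=\infty$ and $\pi_0<\pi_1\le1$. Then $\omega=|G_0(0)|$, and (5.2) involves no derivatives:
$$H_\omega(c)=\min_p\big\{\mathbb P[Y\le c,S=1,D=1\mid P=p]+\mathbb P[S=1,D=0\mid P=p]\big\}.$$
Write $F_v(c)=g_1(v,(-\infty,c])$. BKP's lower bound on $ATE^{OO}$ uses $\int_0^1\min\{\pi_0(v),F_v(c)\}\,dv$ in place of $H_\omega(c)$. The latter exceeds it by
$$\min_p\Big\{\int_0^p(F_v(c)-\pi_0(v))^+dv+\int_p^1(\pi_0(v)-F_v(c))^+dv\Big\}.$$
Suppose each $g_1(v)$ has a positive density on the interval $\mathcal Y$, and define the trimming cutoff by $F_v(c^*(v))=\pi_0(v)$. The excess vanishes at $c$ exactly when, for some $p$, we have $c^*\ge c$ almost everywhere before $p$ and $c^*\le c$ almost everywhere after it. Thus BKP's lower bound remains valid if and only if their cutoff $c^*$ is nonincreasing outside a null set. In Section 4 the cutoffs are constant, so $ATE^{OO}\in[0.05,0.45]$ even with unlimited entry.

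## 6 Conclusion

Sharp bounds on the always-observed marginal treatment effect do not require the instrument to be excluded from sample selection. For any limits on entry and exit, restrictions (3.1), (3.3) and (3.4) exhaust the information in the data. They yield bounds that contain BKP's three marginal results as the case of no direct effect, and they show how large a direct effect each conclusion can tolerate.

The analysis lets the instrument act on selection only through the propensity score. The formula for average effects also requires a monotone direct effect and $g_0\ge0$. Estimation and inference are not treated.

## Appendix A: Proofs

### A.1 Proof of Proposition 1 and Remark 1

Subsection 3.1 shows necessity, and Assumption 6 clearly gives $\mu_0=m_0$. For sufficiency, I build each arm separately and then join them. Steps 1 and 2 concern the treated arm, and the subscript $1$ is dropped from $g,m,G$.

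**Step 1: Outcomes of those who are unobserved on taking treatment.** Put
$$M(p)=G(a)+\int_a^pm,\qquad T(p)=\int_a^p(g-m),\qquad R(p)=\bigvee_{a\le s\le p}T(s).$$
Then $G=M+T$ and $R(a)=0$. For $s<t$ we have $0\le R(t)-R(s)\le\int_s^t(g-m)^+$, so $|R(\cdot)|$ is continuous and nondecreasing. Since $R(p)-T(p)=\bigvee_{s\le p}\int_s^p(m-g)$, condition (3.4) reads
$$|R(p)|\le\beta(p):=p-|M(p)|.$$
The function $\beta$ is continuous, and it is nondecreasing because (3.1) gives $|m|\le1$.

Let $s(p)$ be the largest $s\in[a,b]$ with $|R(s)|\le\beta(p)$. Then $s(p)\ge p$. Fix $y_0\in\mathcal Y$ and define
$$N(p)=R(s(p))+(\beta(p)-|R(b)|)^+\,\delta_{y_0}.$$
This family is nondecreasing, has mass $\beta(p)$, and dominates $R(p)$. Hence
$$-M(p)\le T(p)\le N(p),\qquad |M(p)|+|N(p)|=p. \tag{A.1}$$

**Step 2: Selection paths.** The four families $M$, $N$ and $E^\pm(p)=\int_a^p(g-m)^\pm$ are nondecreasing and continuous in total variation. Let $\lambda$ be the sum of their values at $b$. Choose $\lambda$-densities at rational $p$ and at $b$, and take limits from the right. This gives jointly measurable densities $M_y(p)$, $N_y(p)$ and $E_y^\pm(p)$ that are nonnegative, nondecreasing and right-continuous in $p$.

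Set $T_y=E_y^+-E_y^-$. By (A.1) and right-continuity, $\lambda$-almost every $y$ satisfies $T_y(a)=0$ and
$$-M_y(p)\le T_y(p)\le N_y(p)\qquad\text{for all }p.$$

Represent individuals by pairs $(y,u)$ with $-M_y(b)\le u\le N_y(b)$, under the measure $\lambda(dy)\,du$. Put $Y_1^*=y$ and
$$\tau=\min\{p\in[a,b]:\ -M_y(p)\le u\le N_y(p)\}.$$
By (A.1), the set $\{\tau\le p\}$ has mass $p$. Let $V=\tau$ if $\tau>a$, and draw $V$ uniformly from $[0,a]$ if $\tau=a$. Add mass $1-b$ with $V$ uniform on $(b,1]$, $Y_1^*=y_0$ and $S_1\equiv1$. Then $V$ is uniform on $[0,1]$.

For the individuals $(y,u)$, define
$$S_1(p)=\mathbf 1\{u\le T_y(p)\}\quad\text{for }p\ne\tau,\qquad S_1(\tau)=\mathbf 1\{u\le0\}.$$
When $p<\tau$, the point $u$ lies outside $[-M_y(p),N_y(p)]$, an interval that contains both $0$ and $T_y(p)$. So $S_1(p)=S_1(\tau)$ for $p<\tau$, and $\bar S_1=S_1$. Moreover, for each fixed $p$, the formula $S_1(p)=\mathbf 1\{u\le T_y(p)\}$ holds for almost every $(y,u)$. This is because $\{\tau=p\}$ is null when $p>a$, and $T_y(a)=0$. Three conclusions follow.

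- The observed treated at $p$ are those with $-M_y(p)\le u\le T_y(p)$. Their outcomes have law $M(p)+T(p)=G(p)$.
- Those with $a<V\le p$ and $S_1(V)=1$ have $-M_y(p)\le u<-M_y(a)$. Their outcomes have law $\int_a^pm$, so the marginal kernel is $m$.
- Entry between $s$ and $t$ requires $T_y(s)<u\le T_y(t)$. Its probability is at most $|(T(t)-T(s))^+|\le\int_s^tr_1$. Likewise, exit has probability at most $\int_s^te_1$.

Note for later use that $m\le g$ makes $T_y$, and hence $S_1(\cdot)$, nondecreasing.

**Step 3: The untreated arm.** Repeat Steps 1 and 2 after replacing $p$ by $1-p$ and $V$ by $1-V$. This exchanges entry and exit, in agreement with the definition of $(r_0,e_0)$. The added individuals now have $V<a$. Give them $S_0\equiv0$.

**Step 4: Joining the arms.** Draw $V$ uniformly. If $V=p\in(a,b)$, give the pair $(S_0(V),S_1(V))$ the values $(1,1)$, $(1,0)$, $(0,1)$ and $(0,0)$ with probabilities
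$$w,\qquad |m_0|-w,\qquad |m_1|-w,\qquad 1-|m_0|-|m_1|+w.$$
These are nonnegative by (3.1). When $S_d(V)=1$, draw $Y_d^*$ from the normalized $\mu_d$ if the pair is $(1,1)$, and from the normalized $m_d-\mu_d$ otherwise. Draw the remaining variables of each arm from their conditional law in Step 2 or 3, given the variables of that arm already drawn. If $V\notin(a,b)$, draw the arms independently given $V$. Finally, draw $Z$ independently of everything else.

Each arm keeps its law. The structure therefore reproduces the data, satisfies Assumptions 1–4, and generates the four kernels.

If $\mu_0=m_0$, then $S_1(V)\ge S_0(V)$. Replace $S_1(p)$ by $\max\{S_1(V),S_0(p)\}$ for $p<V$, and replace $S_0(p)$ by $\min\{S_0(V),S_1(p)\}$ for $p>V$. This enforces Assumption 6 without changing the data, the kernels or the paths $\bar S_d$. ∎

**Proof of Remark 1.** By symmetry, consider the treated arm. The path in Step 2 is constant up to $\tau$, so only points just after $\tau$ matter.

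Since $m(p)\ll G(p)\ll\lambda$, Fubini's theorem shows that $M_y$ is continuous for almost every $y$. If $u\le0$ and $\tau>a$, then $u=-M_y(\tau)$. So $T_y(\tau)-u$ is the density of $G(\tau)$ at $y$, which is almost surely positive because $m(p)\ll G(p)$. By right-continuity, the individual stays observed just after $\tau$.

If $u>0$, strictness in (3.4) gives rationals $s<\tau<t$ with $|R(t)|\le\beta(s)$. Then $R(t)\le N(s)$, so almost surely $T_y(p)\le N_y(s)<u$ for all $p<t$. The individual stays unobserved.

The final replacement in Step 4 preserves constancy near $V$. ∎

### A.2 Proof of Lemma 1

Consider the treated arm; the other is symmetric. If $r_1\equiv0$, then $m_1\ge g_1$ and the supremum in (3.4) is attained at $s=a$. Its mass is at most
$$(p-a)-|G_1(p)|+|G_1(a)|=n_1(p)-n_1(a)\le n_1(p).$$
In the other case of (C1), the supremum is dominated by $\int_a^p(m_1-g_1)^+$, whose mass is at most $\int_a^pe_1\le n_1(p)$.

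Under (C2), choose $a<p'<p_0<p''<b$. Both sides of (3.4) are continuous, by Step 1 of Appendix A.1. So the slack is at least some $\varepsilon>0$ on $[p',b]$ in the treated arm and on $[a,p'']$ in the untreated arm.

Replace the kernels on an interval around $p_0$ that lies in $[p',p'']$ and has length at most $\varepsilon$. The new $m_d$ has mass at most one, so each left side of (3.4) rises by at most $\varepsilon$. The treated inequality is unchanged for $p<p'$, and the untreated one for $p>p''$. ∎

### A.3 Proof of Lemma 2

Obtain $m_d$ by adding to $\mu_d$ the multiple of $h_d-\eta_d$ that has mass $(\rho_d-|\eta_d|)^+$. The multiplier is at most one because $\rho_d\le|h_d|$. Then (3.5) holds, and $|m_d|=\max\{w,\rho_d+x_d\}$.

Consequently $|m_0|+|m_1|-w$ equals one of
$$w,\qquad \rho_0+x_0,\qquad \rho_1+x_1,\qquad \rho_0+\rho_1+x_0+x_1-w.$$
Each is at most one on $\Upsilon_1$, so (3.1) and (3.3) hold. On $\Upsilon_2$ we have $|\eta_0|\ge\rho_0$, and hence $m_0=\mu_0$. ∎

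### A.4 Proof of Propositions 2 and 3

Validity and the endpoint formulas are derived in Section 3. The endpoints are attained under the stated conditions because these make $\Upsilon_j(p)$ compact.

Let $\psi(p)\in I_j(p)$ be measurable, and take Borel versions of $\psi$ and of the rates. The set of $(p,w,x_0,x_1)$ with $(w,x_0,x_1)\in\Upsilon_j(p)$ and $\underline\theta\le\psi(p)\le\bar\theta$ is Borel, and almost all of its $p$-sections are nonempty. The Jankov–von Neumann theorem (Kechris 1995, Theorem 18.1) implies that a Borel subset of a product of Polish spaces has a universally measurable selection on its projection. Choose such a selection, and alter it on a null set to make it Borel.

At the selected triple, the value $\underline\theta$ is produced by these measures:

- $\mu_1$ is the lowest $w-x_1$ units of $h_1$, plus $x_1\delta_{\underline y}$;
- $\mu_0$ is the highest $w-x_0$ units of $h_0$, plus $x_0\delta_{\bar y}$.

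The value $\bar\theta$ is produced by the opposite choices. A convex combination of the two pairs, with a measurable weight, produces $\psi(p)$ and has the form required by Lemma 2.

The construction in that lemma is measurable in $p$. It gives kernels satisfying (3.1) and (3.3), with $m_0=\mu_0$ when $j=2$. Lemma 1 and Proposition 1 now give uniform sharpness under (C1) and local sharpness under (C2). ∎

### A.5 Proof of Corollary 1

With both exit rates zero, $\rho_0=\pi_0$, $\xi_1=0$ and $\xi_0=\min\{\kappa_0^{\rm in},1-\pi_0\}$. This gives the formula for $\bar w$. The objective that defines $\underline\Delta_2$ becomes
$$\frac1w\Big\{\pi_0\,\underline\Delta^{\rm BKP}+\int_{\pi_0}^w(q_{g_1}(u)-\bar y)\,du\Big\}.$$
Upper bounds follow by reflecting the outcome.

In part 1, $\bar w=\pi_0$ and (C1) holds. For part 2, the objective is a weighted average of $\underline\Delta^{\rm BKP}$ and of values of the nondecreasing function $q_{g_1}-\bar y$. It falls below $\underline\Delta^{\rm BKP}$ for some $w$ exactly when $q_{g_1}(\pi_0+)-\bar y<\underline\Delta^{\rm BKP}$. In part 3, $L(g_1,\pi_0)>0$ forces $q_{g_1}(u)=1$ for $u\ge\pi_0$, so the integral vanishes.

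For part 4, take $\varepsilon>0$ small. The set $\Upsilon_2$ contains $(\pi_0-\varepsilon,0,0)$ if $\kappa_0^{\rm out}>0$, and it contains $(\pi_0,0,\varepsilon)$ if $\kappa_1^{\rm out}>0$. Since $q_{g_1}$ is strictly increasing, either triple has $\underline\theta<\underline\Delta^{\rm BKP}$ and $\bar\theta>\overline\Delta^{\rm BKP}$. ∎

### A.6 Proof of Proposition 4

Fix $w\in[\rho_0,\bar w]$. Note that $\hat w\le\min\{1,|h_1|+\xi_1\}$. Consider two configurations.

- *Lower.* Let $m_1$ be the lowest $\hat w$ units of $\underline h$, and let $\mu_1=(w/\hat w)m_1$. Let $m_0=\mu_0$ be the highest $\rho_0$ units of $h_0$, plus $(w-\rho_0)\delta_{\bar y}$.
- *Upper.* Let $m_1$ and $\mu_1$ be the highest $\hat w$ and $w$ units of $\bar h$. Let $m_0=\mu_0$ be the lowest $\rho_0$ units of $h_0$, plus $(w-\rho_0)\delta_{\underline y}$.

Both satisfy (3.1). Both satisfy (3.5), because $\hat w-\xi_1\ge\rho_1$ and $w-\rho_0\le\xi_0$. In both, $\mu_1/w$ dominates $m_1/\hat w$, which is Assumption 7. The two configurations have the same masses, so their convex combinations keep all these properties.

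Their treatment effects are the objectives that define $\underline\Delta_3$ and $\overline\Delta_2$, evaluated at $w$. By continuity, varying $w$ and the weight of the combination covers $[\underline\Delta_3,\overline\Delta_2]$. Select both measurably as in Appendix A.4, and apply Lemma 1 and Proposition 1. ∎

### A.7 Proof of Proposition 5

Section 5 shows validity. For a kernel $\gamma$, write $z=|\gamma|$. Call a pair $(\gamma,B)$ *feasible* if
$$0\le\gamma\le g_1,\qquad z\le\bar w,\qquad \int_a^pz\ge\Pi(p)\ \text{ for all }p,$$
$$0\le B\le G_0(b),\qquad |B|=\int_a^bz-\Pi(b).$$

**Step 1: Attaining $H_\omega$.** Fix $\omega\in[\Pi(b),\bar\omega]$, and identify measures with their distribution functions. Let $\phi(p)$ be the lowest $\bar w(p)$ units of $g_1(p)$, so that $\Phi(p)=\int_a^p\phi$. Define
$$X(p,c)=\Pi(p)+\min_{a\le v\le p}[\Phi(v,c)-\Pi(v)].$$
This is the output of a priority queue, as in the measure-valued Skorokhod map of Atar et al. (2018). The properties needed here are checked directly.

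The function $X(p,\cdot)$ is nondecreasing and right-continuous. Its limits are $0$ and $\Pi(p)$, the second because $\bar w\ge\pi_0$. For $s\ge p$,
$$\Phi(s,c)-X(p,c)=\max_{v\le p}[\Phi(s,c)-\Phi(v,c)+\Pi(v)-\Pi(p)],$$
which is nondecreasing in $c$. Hence so is
$$H_\omega(c)-X(p,c)=\min\Big\{\Phi(b,c)-X(p,c),\ \ \omega-\Pi(p),\ \ \min_{s\ge p}[\Phi(s,c)-X(p,c)+\omega-\Pi(s)]\Big\}.$$
The same is true of
$$\Phi(b,c)-H_\omega(c)=\max\Big\{0,\ \max_p[\Phi(b,c)-\Phi(p,c)+\Pi(p)-\omega]\Big\}.$$
Thus, in the setwise order on measures, $X(p)\le\Phi(p)$ and $X(p)\le H_\omega\le\Phi(b)$.

Put $W(p)=\Phi(p)\wedge H_\omega$, again in the setwise order. Then $W(a)=0$, $W(b)=H_\omega$ and $|W(p)|\ge|X(p)|=\Pi(p)$. For $s<t$,
$$0\le W(t)-W(s)\le\int_s^t\phi.$$
So $W$ defines a measure on $[a,b]\times\mathcal Y$ that is dominated by $dp\,\phi(p,dy)$. By the Radon–Nikodym theorem, $W(p)=\int_a^p\gamma$ for a kernel with $0\le\gamma\le\phi$. Let $B$ be the highest $\omega-\Pi(b)$ units of $G_0(b)$. Then $(\gamma,B)$ is feasible and $\int_a^b\gamma=H_\omega$.

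**Step 2: The untreated arm for any feasible pair.** On $(a,b]$, put
$$\ell=(1-z/\pi_0)^+g_0,\qquad f=(z-\pi_0)^+.$$
On $(b,1]$, put $g_0=G_0(b)/(1-b)$, $\ell=B/(1-b)$ and $f=0$. If $b=1$, then $B=G_0(b)=0$ and no extension is needed.

Feasibility gives $\int_a^pf\ge\int_a^p|\ell|$ for all $p\in[a,1]$, with equality at $p=1$. The quantile coupling therefore yields a finite measure $J$ on triples $(\sigma,\tau,y)$ such that $\sigma\le\tau$, the law of $\sigma$ is $f(v)\,dv$, and the law of $(\tau,y)$ is $dv\,\ell(v,dy)$. Form four groups.

1. $(V,Y_0^*)$ has law $dv\,(g_0-\ell)(v,dy)$ on $(a,1]\times\mathcal Y$, and $S_0\equiv1$.
2. Under one copy of $J$, $(V,Y_0^*)=(\sigma,y)$ and $S_0\equiv1$.
3. Under a second copy of $J$, $(V,Y_0^*)=(\tau,y)$ and $S_0(p)=\mathbf 1\{p\ge\sigma\}$.
4. The remaining individuals have $S_0\equiv0$ and an arbitrary outcome.

In groups 1–3 together, $V$ has density $\max\{\pi_0,z\}\le1$ on $(a,b]$ and $|G_0(b)|/(1-b)\le1$ on $(b,1]$. So group 4 can be chosen to make $V$ uniform.

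At score $p$, groups 2 and 3 supply observed untreated individuals on $\{p<\sigma\}$ and $\{\sigma\le p<\tau\}$, respectively. Their outcomes have total law $\int_p^1\ell$. Adding group 1 gives $G_0(p)$. Entry between $s$ and $t$ has probability at most $\int_s^tf\le\int_s^t\kappa_0^{\rm in}$.

The event $\mathcal O$ consists of the members of groups 1 and 2 with $V\le b$. Its conditional probability given $V=p$ is $z(p)$. The law of $Y_0^*$ on it is
$$\int_a^b(g_0-\ell)+\int_a^1\ell=G_0(a)-G_0(b)+B.$$

**Step 3: The treated arm.** Obtain $m_1$ by adding to $\gamma$ a multiple of $g_1-\gamma$, so that $\gamma\le m_1\le g_1$ and $|m_1|=\min\{1,\pi_1\}$. Then $|g_1-m_1|=(\pi_1-1)^+$. This is at most $\kappa_1^{\rm in}$, because the true kernel has mass at most one and satisfies (3.3). Condition (3.4) holds because $m_1\le g_1$. Steps 1 and 2 of Appendix A.1 therefore give a treated arm with nondecreasing paths.

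Since $z\le\max\{\pi_0,z\}\le|m_1|$, the arms can be joined given $V\in(a,b)$, as in Step 4 of Appendix A.1, so that
$$\mathcal O\subseteq\{S_0(V)=1\}\subseteq\{S_1(V)=1\}$$
and $Y_1^*$ has kernel $\gamma$ on $\mathcal O$. The path $S_0$ is constant from $V$ on, and $S_1$ is constant up to $V$. So $S_0(p)\le S_0(V)\le S_1(V)\le S_1(p)$ for all $p$. For $V<a$ we have $S_0\equiv0$, and for $V>b$ we have $S_1\equiv1$. The structure is admissible, and
$$LATE^{OO}=\frac{\int_a^b\int y\,d\gamma(p)\,dp-\int y\,d\big(G_0(a)-G_0(b)+B\big)}{\int_a^bz}.$$

**Step 4: The identified set.** The function $H_\omega(c)$ is continuous in $\omega$, and all the measures $H_\omega$ are dominated by $\Phi(b)\le G_1(b)$, which has a finite first moment. So the objective in Proposition 5 is continuous and has a minimizer. Steps 1–3 attain $\underline\Lambda$, and the same steps applied to $-Y$ attain $\overline\Lambda$.

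Feasible pairs form a convex set. The last displayed ratio is continuous along segments, since its denominator is at least $\Pi(b)>0$. Every value between $\underline\Lambda$ and $\overline\Lambda$ is therefore attained. ∎
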